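# A Short Proof of Efficient Graph Matching on Correlated Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Barak, Chou, Lei, Schramm and Sheng proved that two Erdős–Rényi graphs with any constant correlation can be told apart from an independent pair in polynomial time, and matched exactly in time $n^{O(\log n)}$. Their result covers average degree of order $n^\delta$ for $\delta\le 1/153$ or $\delta\ge 2/3$. We derive both theorems from one elementary moment estimate. The proof covers every $\delta\in(0,1)$ and gives deterministic polynomial-time algorithms, so it also reproves the later recovery theorem of Ding and Li. Each vertex is described by signed counts of short paths with chords, and is matched to the vertex whose counts have the largest inner product with its own. No balanced or asymmetric test graphs, seeds, iteration or boosting are needed.

## 1 Introduction

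In *graph matching* one is given two graphs $G_0,G_1$ on $[n]$ and seeks a correspondence between their vertices that aligns their edges. In *graph similarity* one asks only whether the graphs are related.

We study both problems in the *correlated Erdős–Rényi model* of Pedarsani and Grossglauser [12]. Draw a graph from $\mathbb G(n,p)$, and form two subgraphs $G,G'$, each retaining every edge independently with probability $\gamma$. For an independent uniform permutation $\pi$, let $\mathcal D_{\rm struct}(n,p;\gamma)$ be the law of $(G_0,G_1)=(G,\pi(G'))$. Let $\mathcal D_{\rm null}(n,p;\gamma)$ be the law of two independent samples from $\mathbb G(n,p\gamma)$. The parameters are known to the algorithm.

**Hypothesis testing.** Decide which of the two laws produced $(G_0,G_1)$.

**Recovery.** Find $\pi$ from a sample of $\mathcal D_{\rm struct}$.

### 1.1 Our contributions

We give a short, self-contained proof of the following two theorems. In both, $\delta\in(0,1)$ and $\gamma\in(0,1]$ are fixed, $n$ is sufficiently large, and $n^{\delta-1}\le p\le 1/2$.

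**Theorem 1.1** (Hypothesis testing). *A deterministic polynomial-time algorithm distinguishes $\mathcal D_{\rm struct}(n,p;\gamma)$ from $\mathcal D_{\rm null}(n,p;\gamma)$, with error probability at most $2/n^2$ under each law.*

**Theorem 1.2** (Recovery). *A deterministic polynomial-time algorithm, given a sample of $\mathcal D_{\rm struct}(n,p;\gamma)$, outputs $\pi$ with probability at least $1-2/n^2$.*

Taking $p=n^{\delta-1}$ gives Theorems 1.1 and 1.2 of Barak et al. [2], including the range of $\delta$ that they left conditional on a conjecture. Polynomial-time recovery at these densities is due to Ding and Li [3]. Our contribution is the proof.

We define one score for each pair of vertices and show that all $n^2$ scores are simultaneously close to their means. The only substantial step is a moment bound, Lemma 3.3. It treats true pairs, false pairs and the null distribution together. Beyond counting, we use only the Cauchy–Schwarz and Markov inequalities.

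| Paper | Range | Result | Ingredients |
|---|---|---|---|
| Barak et al. [2] | $\delta\le\frac1{153}$ or $\delta\ge\frac23$ | testing in $n^{O(1)}$, recovery in $n^{O(\log n)}$ | strictly balanced asymmetric graphs with sparse intersections, partial assignment, boosting |
| Mao et al. [10] | squared correlation above Otter's constant $\approx0.338$ | recovery in $n^{O(1)}$ | special trees, separate variance bounds for true and false pairs, random color coding, boosting |
| Ding and Li [3] | all $\delta,\gamma$ | recovery in $n^{O(1)}$ | guessed seeds, iteration, comparison with a Gaussian process, boosting |
| Huang and Yang [5] | all $\delta,\gamma$ | testing only, in $n^{O(1)}$ | bounded-degree motifs, variance bounds |
| **This paper** | all $\delta,\gamma$ | both in $n^{O(1)}$ | paths with chords, one moment bound |

Table 1: Proofs for $p=n^{\delta-1}$ and constant $\gamma$.

**Remark 1.3.** The running time is $n^{(2/\gamma)^{O(1/\delta)}}$. The proof also allows $\delta$ and $\gamma$ to tend to zero slowly; see Remark 4.1.

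### 1.2 Related work

Barak et al. [2] introduced the idea of offsetting weak correlation by a very large family of test graphs. They built sparse families by subdividing cubic graphs, and our graphs are of a similar kind. Scoring a pair of vertices by an inner product of rooted signed counts is the method of Mao, Wu, Xu and Yu [10], who evaluate such counts by color coding [1]. Huang and Yang [5] showed that, for testing, it suffices to use enough connected motifs all of whose subgraphs are abundant. Our sparsity condition is a rooted version of theirs. Mossel and Xu [11] obtain quasi-polynomial recovery from guessed seeds when $1/\delta$ is an integer.

The closest algorithm is that of Huang, Jiao, Li and Li [4], for geometric graphs of constant edge density. They also count decorated paths of length $\Theta(\log\log n)$, from a family with an arbitrarily large exponential growth rate. Their paths are attached to guessed seeds. They control false pairs by a conditional Hanson–Wright inequality, and finish with selection and refinement stages. Kunisky and Mao [9] use a similar tradeoff between growth rate and running time for planted clique.

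In moments of signed counts of connected graphs, the leading terms pair up identical copies. This fact underlies the Gaussian limit theorems for such counts; see Janson [6], Kaur and Röllin [8], and, for rooted counts, Jones and Pesenti [7]. Lemma 3.3 is a quantitative form of that argument for sparse graphs and moments of logarithmic order. None of these results is used as a black box.

## 2 Approach and Techniques

**Warm-up: one feature.** Put $q=p\gamma\le 1/2$. For each unordered pair $f$ of distinct vertices, define

$$
a_f=\frac{\mathbf 1[f\in G_0]-q}{\sqrt{q(1-q)}},\qquad
b_f=\frac{\mathbf 1[f\in G_1]-q}{\sqrt{q(1-q)}}.
$$

These variables have mean $0$, variance $1$ and absolute value at most $q^{-1/2}$. Under $\mathcal D_{\rm struct}$, the correlation of $a_f$ and $b_{\pi(f)}$ is

$$
\rho=\frac{\gamma(1-p)}{1-q}\ge\frac\gamma2.
$$

The degrees of $u$ and $\pi(u)$ therefore have correlation $\rho$. One such feature cannot identify a vertex, but polylogarithmically many independent ones could.

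### 2.1 Common graphs in place of black swans

Here is the intuition, on which the proofs do not rely. A rooted signed count of a graph with $e$ edges is a feature with correlation $\rho^e$. An inner product of $N$ such features should have signal $N\rho^e$ and noise about $\sqrt N$. If $N\ge C^e$ for a large constant $C$, then $e=O(\log\log n)$ already makes their ratio a large power of $\log n$.

The "black swans" of [2] are rare graphs, and their densities must be tuned precisely to $p$. We use graphs so sparse that all their subgraphs are common. This leaves two kinds of slack.

- Each irregular overlap between copies gains a factor $n^{-\Omega(1)}$, while describing it costs only $n^{o(1)}$. So overlaps need not be classified.
- The constant $C$ is ours to choose, so losses of $2^{O(e)}$ are harmless. We can tolerate automorphisms and isomorphic test graphs, and can count only the copies that are colorful under one fixed coloring.

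### 2.2 Constructing the family

Define the constants

$$
\ell=\lceil 2/\delta\rceil,\qquad k=\lceil 48/\gamma^2\rceil^{8\ell},\qquad L=2k\ell .
$$

Let $m=4\lceil\log_2 n\rceil$, and let $v=tL$ be the least multiple of $L$ with $2^v\ge 64m^2$. Then $v=O(\log\log n)$, so for large $n$,

$$
\Lambda:=nq^{1+1/\ell}\ \ge\ \gamma^2n^{\delta/2}\ \ge\ 4(2mv)^{12v}. \tag{1}
$$

Start with the path $0,1,\dots,v$, rooted at $0$. Divide it into $t$ *segments* $\{jL,\dots,(j+1)L\}$, for $0\le j<t$. For each segment choose a permutation $\sigma_j$ of $[k]$, and add the *chords*

$$
\{\,jL+i\ell,\ \ jL+(k+\sigma_j(i))\ell\,\},\qquad i\in[k].
$$

The chords form a perfect matching of the multiples of $\ell$ in $[v]=\{1,\dots,v\}$. Let $\mathcal H$ be the set of all $N=(k!)^t$ labeled graphs obtained in this way.

**Lemma 2.1** (Test graph properties).

1. *(Shape) All $H\in\mathcal H$ have the same number $e\le 2v$ of edges. Their degrees are at most $3$, and the root is the only vertex of degree $1$.*
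2. *(Sparsity) For $H\in\mathcal H$ and $W\subseteq[v]$, at most $(1+1/\ell)|W|$ edges of $H$ lie inside $W\cup\{0\}$.*
3. *(Few isomorphisms) For each $H\in\mathcal H$, there are at most $2^v$ pairs $(H',\theta)$ with $H'\in\mathcal H$ and $\theta:H'\to H$ an isomorphism.*
4. *(Largeness) $(48/\gamma^2)^{2v}\le N\le v^v$.*

*Proof.* Item 1 holds because there are $v/(2\ell)$ disjoint chords, one of which meets $v$ and none of which meets $0$.

For item 2, charge each edge inside $W\cup\{0\}$ to its larger endpoint. Split $W$ into maximal runs of consecutive integers. A run of length $s$ starting at $1$ is charged $s$ path edges and at most $s/\ell$ chords. Any other run of length $s$ is charged $s-1$ path edges and at most $s/\ell+1$ chords.

For item 3, the sequence $\theta(0),\dots,\theta(v)$ determines $(H',\theta)$. It is a path in $H$ starting at the root, so it has at most two choices at each step.

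For item 4, use $k^{k/2}\le k!\le k^k$ and $kt=v/(2\ell)$. ∎

## 3 Algorithm for Hypothesis Testing

In both input graphs, give vertex $x$ the color $x\bmod 4v$. Each color class has size at most $\lceil n/(4v)\rceil\le n/(3v)$. Call a map $\phi:\{0,\dots,v\}\to[n]$ *colorful* if $\phi(0),\dots,\phi(v)$ have distinct colors. Such a map is injective.

Write $\phi(H)$ for the image of the edge set of $H$. For a set $F$ of pairs, write $a_F=\prod_{f\in F}a_f$ and $b_F=\prod_{f\in F}b_f$. Define the signed counts

$$
X_H(u)=\sum_{\substack{\phi\text{ colorful}\\ \phi(0)=u}}a_{\phi(H)},\qquad
Y_H(w)=\sum_{\substack{\psi\text{ colorful}\\ \psi(0)=w}}b_{\psi(H)},
$$

and the *score*

$$
S(u,w)=n^{-v}\sum_{H\in\mathcal H}X_H(u)\,Y_H(w).
$$

Finally, put $\mu=N(\gamma^2/12)^v$.

**Theorem 3.1** (Separation of scores). *Each of the following holds with probability at least $1-2/n^2$.*

- *Under $\mathcal D_{\rm null}$, we have $S(u,w)<\mu/4$ for all $u,w$.*
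- *Under $\mathcal D_{\rm struct}$, we have $S(u,\pi(u))>3\mu/4$ for all $u$, and $S(u,w)<\mu/4$ whenever $w\ne\pi(u)$.*

This suggests the following test.

> **Algorithm 1: Test**
>
> 1. Compute $S(u,w)$ for all $u,w\in[n]$.
> 2. Output "structured" if some score exceeds $\mu/2$, and "null" otherwise.

*Proof of Theorem 1.1.* Correctness follows from Theorem 3.1. It remains to compute the scores.

Fix $H$ and distinct colors $c_0,\dots,c_v$. Consider the part of $X_H(u)$ in which each $\phi(i)$ has color $c_i$. Let $M_j(x,y)$ be the sum, over maps of segment $j$ that have the prescribed colors and send its ends to $x$ and $y$, of the product of the weights $a_f$ on its edges. Brute force computes the matrix $M_j$ in $O(Ln^{L+1})$ operations.

Every edge lies in exactly one segment, and the colors enforce injectivity. So the desired part of $X_H(u)$ is entry $u$ of $M_0M_1\cdots M_{t-1}\mathbf 1$. There are at most $v^v(4v)^{v+1}=n^{o(1)}$ choices of $H$ and the colors. The same applies to $Y_H$, so all scores can be computed in $n^{L+1+o(1)}$ arithmetic operations. Given the gap in Theorem 3.1, polylogarithmically many bits of precision suffice. ∎

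### 3.1 The mean

We now turn to Theorem 3.1. Under $\mathcal D_{\rm struct}$, condition on $\pi$ and rename the vertices of $G_1$ so that $\pi$ is the identity. Vertices keep their colors, so the two graphs now have possibly different, but fixed, colorings. Under $\mathcal D_{\rm null}$, set $\rho=0$. In both cases the vectors $(a_f,b_f)$ are independent for different $f$, and

$$
\mathbb E\big[a_{\phi(H)}b_{\psi(H)}\big]=\rho^e\,\mathbf 1[\phi(H)=\psi(H)]. \tag{2}
$$

**Lemma 3.2.** *Under $\mathcal D_{\rm struct}$ we have $\mathbb E S(u,u)\ge\mu$. In all other cases $\mathbb E S(u,w)=0$.*

*Proof.* The null case follows from (2). An edge set $\phi(H)$ determines $\phi(0)$, its only vertex of degree $1$. So (2) also vanishes when $u\ne w$.

For $u=w$, all terms are nonnegative, and we keep those with $\phi=\psi$. Build a map that is colorful in both colorings by choosing $\phi(1),\dots,\phi(v)$ in order. Each step excludes at most $2v$ color classes, leaving at least $n/3$ vertices. Hence

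$$
\mathbb ES(u,u)\ge N3^{-v}(\gamma/2)^{2v}=\mu. \qquad ∎
$$

### 3.2 The moment bound

**Lemma 3.3.** *Under either law and for all $u,w$, the score $S=S(u,w)$ satisfies*

$$
\mathbb E(S-\mathbb ES)^m\le 2\big(8m^2\,2^v\sqrt N\big)^m .
$$

*Proof.* A *term* is a triple $\tau=(H,\phi,\psi)$ in the expansion of $S$. Put $Z_\tau=a_{\phi(H)}b_{\psi(H)}$. Then

$$
\mathbb E(S-\mathbb ES)^m=n^{-mv}\sum_{\tau_1,\dots,\tau_m}\mathbb E\prod_{i=1}^m\big(Z_{\tau_i}-\mathbb EZ_{\tau_i}\big). \tag{3}
$$

Each term consists of two *copies*, $(H,\phi)$ and $(H,\psi)$. A tuple of terms thus gives an ordered list of $2m$ copies. Call the tuple *live* if its expectation in (3) is nonzero. A live tuple has two properties.

- **(a)** Every edge used by a copy is used by another copy. Otherwise, the term containing that edge has mean zero by (2), and the product has an independent factor $a_f$ or $b_f$ of mean zero.
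- **(b)** Every term shares an edge with another term. Otherwise, its centered factor is independent of the rest.

Let $R=\{u,w\}$. Say that a copy *visits* the $v$ images of its non-root vertices. A visit to $x$ is *surplus* if $x\in R$, or if at least two earlier copies visit $x$. Let $D$ be the number of surplus visits in a live tuple. By (a), every visited vertex outside $R$ is visited at least twice, so it receives exactly two non-surplus visits. The number of such vertices is therefore

$$
V=mv-D/2. \tag{4}
$$

**Step 1: The weight of a live tuple.** For each used edge $f$, let $r_f\ge2$ be the number of copies using it. Suppose an edge of some copy is used by at least two earlier copies. Then each of its endpoints is either the root of that copy or a surplus visit of that copy. Applying sparsity to the surplus visits of each copy and summing gives

$$
\sum_f(r_f-2)\le(1+1/\ell)D.
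$$

A product of at most $r_f$ factors, each equal to $a_f$ or $b_f$, has expected absolute value at most $q^{-(r_f-2)/2}$. To see this, apply Cauchy–Schwarz to at most two factors and bound the others by $q^{-1/2}$. Now expand the product in (3) into $2^m$ summands. Independence across edges and $|\mathbb EZ_\tau|\le1$ give

$$
\Big|\mathbb E\prod_{i=1}^m\big(Z_{\tau_i}-\mathbb EZ_{\tau_i}\big)\Big|
\le 2^mq^{-(1+1/\ell)D/2}=2^m(n/\Lambda)^{D/2}. \tag{5}
$$

**Step 2: All but $3D$ copies pair up.** Call a copy *dirty* if it visits a vertex that receives a surplus visit from some copy. Call it *clean* otherwise. A vertex with $r\ge1$ surplus visits has at most $r+2\le3r$ visits in total. Hence at most $3D$ copies are dirty.

Let $(H,\phi)$ be clean. Each vertex $x$ it visits lies outside $R$ and belongs to exactly one other copy. By (a), that other copy contains every edge of $\phi(H)$ at $x$. Following the path $\phi(1),\dots,\phi(v)$, we see that the other copy is the same for every $x$. Call it $(H',\phi')$.

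This copy contains all of $\phi(H)$, and both have $e$ edges, so $\phi'(H')=\phi(H)$. The two copies therefore have the same root and visit the same vertices, and $\phi^{-1}\circ\phi'$ is an isomorphism from $H'$ to $H$. We call them *twins*.

Thus the clean copies split into pairs of twins, and no third copy visits a vertex that such a pair visits. In particular, no third copy shares an edge with the pair. By (b), twins belong to different terms.

**Step 3: Counting live tuples with a given $D$.** We specify a tuple in three stages.

*The pairing.* For each copy, name its twin or declare it dirty. There are at most $(2m)^{2m}$ choices. Let $s\le m$ be the number of twin pairs.

*The test graphs and isomorphisms.* Form a multigraph on the $m$ terms, with one link for each twin pair. It has no loops, and an isolated term consists of dirty copies. So it has at most $m/2+3D$ components.

Choose the test graph of one term in each component. Then go through all the links, in an order in which the test graph at one end is always already known. By Lemma 2.1(3), each link allows at most $2^v$ choices for the graph at its other end together with the isomorphism between the twins. This stage has at most $N^{m/2+3D}\,2^{mv}$ choices.

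*The maps.* All roots are prescribed. Choose the map of one copy in each twin pair, in at most $n^{sv}$ ways. The isomorphisms then determine the maps of their twins.

The dirty copies visit exactly $V-sv$ vertices outside $R$. Choose this set in at most $n^{V-sv}$ ways. Together with $R$ it has at most $2mv$ elements, so each dirty copy has at most $(2mv)^v$ possible maps. This stage has at most $n^V(2mv)^{3vD}$ choices.

Using (4) and $N\le(2mv)^v$, the number of live tuples with a given $D$ is at most

$$
\big(4m^2\,2^v\sqrt N\big)^m\,(2mv)^{6vD}\,n^{mv-D/2}. \tag{6}
$$

Substitute (5) and (6) into (3). The powers of $n$ cancel, leaving

$$
\mathbb E(S-\mathbb ES)^m\le\big(8m^2\,2^v\sqrt N\big)^m\sum_{D\ge0}\left(\frac{(2mv)^{6v}}{\sqrt\Lambda}\right)^{D}.
$$

By (1), the sum is at most $2$. ∎

*Proof of Theorem 3.1.* Largeness and the choice of $v$ give

$$
\mu\ge4^v\sqrt N\ge64m^2\,2^v\sqrt N.
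$$

Since $m$ is even, Lemma 3.3 and Markov's inequality yield

$$
\Pr\big[|S(u,w)-\mathbb ES(u,w)|\ge\mu/4\big]\le2\cdot2^{-m}\le2n^{-4}.
$$

Take a union bound over the $n^2$ pairs and apply Lemma 3.2. ∎

## 4 Algorithm for Recovery

Theorem 3.1 controls every pair of vertices, so the same scores give the whole permutation.

> **Algorithm 2: Match**
>
> 1. Compute $S(u,w)$ for all $u,w\in[n]$.
> 2. For each $u$, output $\hat\pi(u)=\arg\max_w S(u,w)$, breaking ties arbitrarily.

*Proof of Theorem 1.2.* With probability at least $1-2/n^2$, Theorem 3.1 gives

$$
S(u,\pi(u))>3\mu/4>\mu/4>S(u,w)\qquad\text{for all }u\text{ and all }w\ne\pi(u).
$$

On this event $\hat\pi=\pi$. As in Section 3, the running time is $n^{L+1+o(1)}$, where $L=(2/\gamma)^{O(1/\delta)}$ is a constant. ∎

**Remark 4.1** (Other parameters). The probability estimates need $n$ to be large only so that (1) holds. Suppose that $\delta$ and $\gamma$ depend on $n$, with $\delta^{-1}\log(2/\gamma)=o(\log\log n)$. Then $L$, $v$, $1/\delta$ and $1/\gamma$ are all $(\log n)^{o(1)}$, so (1) still holds for large $n$. Both algorithms keep their error bounds and run in time $n^{(\log n)^{o(1)}}$.

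Also, $p$ enters the proof only through the bounds $\gamma n^{\delta-1}\le q\le1/2$ and $\rho\ge\gamma/2$. The argument therefore covers the full setting of [3, Theorem 1.1], where $q=n^{-\alpha+o(1)}\le1/2$ and the constants $\alpha\in[0,1)$ and $\rho\in(0,1]$ are arbitrary.
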